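# Generalized Goal Programming: The Size of Nearly Optimal Solutions for Nested Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sum of a gauge of the deviations and a linear function may have a finite infimum that is not attained. We ask how large an ε-optimal solution must then be, and how this depends on the way the deviations are aggregated.

We answer the question for all gauges nested, to any depth, from polyhedral gauges, positively curved gauges and $l_p$ norms. Each such gauge has a combinatorially defined order $N$. Every instance with finite value whose feasible set is a compact convex set plus a polyhedral cone has ε-optimal solutions of norm $O(\varepsilon^{1-N})$, and unconstrained instances attain this rate. For Euclidean goals, $N=2$ under minimax aggregation and $N=2^r$ when the $r$ largest deviations are added. For trees of $l_p$ norms, $N$ is computed in one pass. As a consequence, $1/N$ is the exact worst-case exponent in Hölder error bounds for affine sections of the dual ball.

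**Keywords:** Goal Programming, Composite gauges, Attainment, Error bounds, Location.

## 1 Introduction

### 1.1 Goal Programming with a linear term

Carrizosa and Fliege [2] treat models from Goal Programming, Location and Regression as instances of

$$f^*=\inf_{x\in K} f(x),\qquad f(x):=\gamma(Cx+c)+d^\top x. \tag{P}$$

Here $\gamma$ is the gauge of a compact convex set $B\subset\mathbb R^m$ with $0$ in its interior. The set $K=M+E\subseteq\mathbb R^n$ is *asymptotically conical*: $M$ is compact and convex, and $E$ is a closed convex cone. Usually $\gamma$ is composite, that is, a monotone gauge aggregates the deviations from several goals.

The interior-point method of [2, Section 5] takes as input a radius that bounds the solutions, and its running time depends on the logarithm of that radius. Theorem 14 of [2] supplies one when $f$ is coercive on $K$. Without coercivity there may be no solution at all. The relevant quantity is then

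$$R(\varepsilon):=\inf\{\|x\| : x\in K,\ f(x)\le f^*+\varepsilon\},$$

where $\|\cdot\|$ is the Euclidean norm. We ask: *for a given gauge $\gamma$, how fast can $R(\varepsilon)$ grow as $\varepsilon\downarrow0$?*

### 1.2 Examples

For the function $\sqrt{x^2+1}-x$ of [2, Example 6], $R(\varepsilon)$ has order $1/\varepsilon$. With several Euclidean goals the rate depends on the aggregation. We shall see that it is never worse than $1/\varepsilon$ for their maximum, while it can be $\varepsilon^{1-2^k}$ for a sum of $k$ of them.

Such growth occurs in ordinary location models. Example 4 is a planar minisum problem with $k$ free facilities, unit weights and a linear term with small integer coefficients. Each of its $1/32$-optimal solutions has a coordinate of at least $2^{2^k-1}$.

The question is dual to one about error bounds, which are usually derived by facial reduction [1]. Exponents of the form $2^{-s}$ are due to Wang and Pang [14] for convex quadratic systems, to Sturm [13] for matrix inequalities, and to Luo and Sturm [8] for systems with second-order cones. Lindstrom, Lourenço and Pong [6] found the optimal exponents for a $p$-cone, together with a method for composing one-step estimates. Nearly optimal points are built from reducing directions in [7], and Khachiyan's doubly exponential solutions are analyzed in [11]. Nguyen [10] studies attainment and escape rates for objectives on the boundary of the dual recession cone.

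The orders we obtain for one $l_p$ norm and for a sum of Euclidean norms are thus known in substance, and Lemmas 4 and 5 are a primal form of facial reduction. What is new, to our knowledge, is the exact worst case for every nested gauge. The obstacle is that a goal which is curved at one reduction step may become inactive at a later one, so the one-step losses need not multiply. We show that any sequence of steps can be rearranged so that they do.

Section 2 introduces nested gauges, and Section 3 states the main theorem. Its two halves are proved in Sections 4 and 5. Section 6 computes the order, and Section 7 gives related bounds.

## 2 Nested Gauges and their Properties

A gauge on $\mathbb R^m$, $m\ge2$, is *round* if, away from $0$, it is $C^2$ with Hessian of rank $m-1$. Ellipsoidal norms are round, and so are their skewed versions in [2, Example 10].

**Definition 1** *A* nested gauge *is described by a finite rooted tree. Each leaf $v$ has its own block of coordinates and a polyhedral or round gauge $\gamma_v$ on that block. The block of an inner node $v$ is the union of the blocks of its children $i$, and*
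$$\gamma_v(z_v)=g_v\big((\gamma_i(z_i))_i\big).$$
*Here $g_v$ is either a polyhedral gauge that is monotone on the nonnegative orthant, or an $l_p$ norm of at least two arguments with $1<p<\infty$. The gauge $\gamma$ is the one at the root. Round leaves and $l_p$ nodes are called* curved.

The exponent $p$ may vary from node to node, and $q=p/(p-1)$. The norms $l_1$ and $l_\infty$ count as polyhedral. We write $\gamma^\circ$ and $B^\circ$ for the dual gauge and its unit ball. The letter $A$ denotes positive constants that may change from line to line.

For an inner node put
$$Q_v:=\{t\ge0 : t^\top y\le g_v(y)\text{ for all }y\ge0\}.$$
This is a polytope if $g_v$ is polyhedral, and the nonnegative part of the $l_q$ ball at an $l_p$ node. By monotonicity, the positive part of any subgradient of $g_v$ lies in $Q_v$. Hence $g_v(y)=\max_{t\in Q_v}t^\top y$ for $y\ge0$.

**Property 1** *Let $u\in B^\circ$, $t_v:=\gamma_v^\circ(u_v)$ and $G_v(h):=t_v\gamma_v(h_v)-u_v^\top h_v$. At an inner node, with $y_i=\gamma_i(h_i)$,*
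$$G_v(h)=\Big(t_vg_v(y)-\sum_it_iy_i\Big)+\sum_iG_i(h), \tag{1}$$
*and all terms on the right are nonnegative. In particular, $0\le G_v(h)\le\gamma(h)-u^\top h$ for every node $v$.*

Indeed, $t_v=\max\{\sum_it_iy_i : y\ge0,\ g_v(y)\le1\}$; see [2, Lemma 6].

Suppose $u^\top z=\gamma(z)$, so that every $G_v(z)$ vanishes. At an $l_p$ node with $u_v\ne0$ and $z_v\ne0$, the equality case of Hölder's inequality gives
$$\gamma_i(z_i)/\gamma_v(z_v)=(t_i/t_v)^{q-1}. \tag{2}$$

For a sequence $z^1,\dots,z^s\in\mathbb R^m$ we use the iterated directional derivatives (cf. [9])
$$\gamma_v^0:=\gamma_v,\qquad \gamma_v^j(h):=\lim_{T\to\infty}\big(\gamma_v^{j-1}(Tz_v^j+h)-T\gamma_v^{j-1}(z_v^j)\big).$$
They are sublinear, and $\gamma_v^j\le\gamma_v^{j-1}$. The chain rule gives the following.

**Property 2** *At an inner node let $a^j:=(\gamma_i^{j-1}(z_i^j))_i$ and $Q_v^0:=Q_v$. Let $Q_v^j$ be the face of $Q_v^{j-1}$ on which $t\mapsto t^\top a^j$ is maximal. Then*
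$$\gamma_v^j(h)=\max_{t\in Q_v^j}\sum_it_i\gamma_i^j(h_i).$$

Put $\tau(v):=\min\{j : z_v^j\ne0\}$, with $\min\emptyset=\infty$. For an inner node, $\tau(v)=\min_i\tau(i)$. We have $\gamma_v^j=\gamma_v$ for $j<\tau(v)$. Therefore $a_i^j=0$ if $\tau(i)>j$, and $a_i^j>0$ if $\tau(i)=j$. At an $l_p$ node and for $j\ge\tau(v)$, the face $Q_v^j$ is a single point, whose support is $\{i:\tau(i)=\tau(v)\}$.

## 3 The Problem Addressed and its Order

Fix a sequence $z^1,\dots,z^s$ and a curved node $v$ with $\tau(v)=j<\infty$. If $v$ is a round leaf, put $o(v):=2$. If $v$ is an $l_p$ node, put
$$o(v):=\begin{cases}2&\text{if }z_i^j\ne0\text{ for every child }i,\\ q&\text{if }z_i^j\ne0\text{ for exactly one child }i,\\ \max\{2,q\}&\text{otherwise.}\end{cases}$$

**Definition 2** *A* normal sequence *consists of $u\in B^\circ$ and vectors $z^1,\dots,z^s$ with $u^\top z^j=\gamma(z^j)$ for all $j$. Its weights are*
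$$\nu_j:=\max\big(\{1\}\cup\{o(v) : v\text{ curved},\ \tau(v)=j,\ u_v\ne0\}\big).$$
*The* order *$N(\gamma)$ is the largest product $\nu_1\cdots\nu_s$ over all normal sequences.*

Each curved node contributes to at most one weight, so the product takes only finitely many values.

**Theorem 3** *Let $\gamma$ be a nested gauge and $N=N(\gamma)$.*

1. *If $E$ is polyhedral and $f^*>-\infty$, then $R(\varepsilon)\le A\varepsilon^{1-N}$ for $0<\varepsilon\le1$. The constant depends only on $\gamma,C,d,K$ and a bound on $\|c\|$.*
2. *If $N>1$, there is an instance of (P) with gauge $\gamma$, $K=\mathbb R^n$ and $f^*=0$ such that $R(\varepsilon)\ge A^{-1}\varepsilon^{1-N}$ for all small $\varepsilon>0$.*

In particular, $N(\gamma)$ does not depend on the tree used to describe $\gamma$.

## 4 Existence of Small Nearly Optimal Solutions

Let $z^1,\dots,z^s$ be an arbitrary sequence, not necessarily normal. Call a node $v$ *$j$-live* if, for every edge from a parent $v'$ to a child $i$ on the path from the root to $v$, some $t\in Q_{v'}^j$ has $t_i>0$. Put
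$$\mu_j:=\max\big(\{1\}\cup\{o(v) : v\text{ curved and }j\text{-live},\ \tau(v)=j\}\big).$$

**Lemma 4** *There is $A$ such that, for $T>0$ with $T\ge A\|h\|$,*
$$\gamma^{j-1}(Tz^j+h)\le T\gamma^{j-1}(z^j)+\gamma^j(h)+A\|h\|^{\kappa}T^{1-\kappa},\qquad \kappa=\frac{\mu_j}{\mu_j-1}.$$
*The last term is absent if $\mu_j=1$.*

**Proof:** By homogeneity, take $T=1$ and $h$ small. Put
$$e_v:=\gamma_v^{j-1}(z_v^j+h_v)-\gamma_v^{j-1}(z_v^j)-\gamma_v^j(h_v).$$
At every node, $0\le e_v\le A\|h\|$. We show, from the leaves upwards, that every $j$-live node has $e_v\le A\|h\|^\kappa$, or $e_v=0$ if $\mu_j=1$.

If $\tau(v)>j$, then $e_v=0$. The same holds at a polyhedral leaf, and at a round leaf with $\tau(v)<j$, where $\gamma_v^{j-1}$ is linear. At a round leaf with $\tau(v)=j$, Taylor's formula gives $e_v=O(\|h\|^2)$.

At an inner node, the values of the children form the vector $a^j+w$, where $w_i=\gamma_i^j(h_i)+e_i=O(\|h\|)$. Suppose $Q_v^{j-1}$ is a polytope. For small $w$, the maximum of $t^\top(a^j+w)$ over it is attained on $Q_v^j$. Hence $e_v\le\max_{t\in Q_v^j}\sum_it_ie_i$, and only $j$-live children contribute.

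There remains an $l_p$ node with $\tau(v)=j$. Let $Q_v^j=\{t\}$, and let $S$ be the common support of $a^j$ and $t$. Then
$$\|(a^j+w)_S\|_p=\|a^j\|_p+t^\top w+O(\|w\|^2),$$
with no remainder if $|S|=1$. The coordinates outside $S$, if any, add $O(\|w\|^p)$. Thus
$$e_v\le\sum_it_ie_i+A\|h\|^{o(v)/(o(v)-1)}.$$
Since $o(v)\le\mu_j$, the claim follows. □

**Lemma 5** *Under the assumptions of Theorem 3(1), there is a sequence $z^j=C\xi^j$, $j=1,\dots,s$, such that $R(\varepsilon)\le A\varepsilon^{1-\mu_1\cdots\mu_s}$ for $0<\varepsilon\le1$, uniformly for bounded $c$.*

**Proof:** Choose $x_M\in M$ such that the infimum over $x_M+E$ is within $\varepsilon/2$ of $f^*$. Replacing $c$ by $c+Cx_M$, which stays bounded, reduces the problem to $K=E$.

Starting from $E_0=E$, we construct polyhedral cones $E_j$ and vectors $z^j$ such that
$$\varphi_j(x):=\gamma^j(Cx)+d^\top x\ge0\quad\text{on }E_j.$$
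For $j=0$ this follows from $f^*>-\infty$. Consider the linear spaces
$$\Lambda_j:=\{x\in E_j\cap(-E_j) : \gamma^j(Cx)+\gamma^j(-Cx)=0\}.$$

Suppose $\varphi_{j-1}$ has a zero $\xi^j\in E_{j-1}\setminus\Lambda_{j-1}$. Put $z^j=C\xi^j$. Obtain $E_j$ by keeping only those defining inequalities of $E_{j-1}$ that are tight at $\xi^j$. Then
$$x+T\xi^j\in E_{j-1}\qquad\text{for }x\in E_j,\ T\ge A\|x\|. \tag{3}$$
Hence $\varphi_j(x)=\lim_T\varphi_{j-1}(x+T\xi^j)\ge0$ on $E_j$. Moreover, $\Lambda_j$ contains $\Lambda_{j-1}$ and $\xi^j$. So the construction stops at some $s\le n$. It does not involve $c$.

Put $f_j(x):=\gamma^j(Cx+c)+d^\top x$. The function $\varphi_s$ is linear and nonnegative on $\Lambda_s$, hence zero there, and $f_s$ is invariant under translations by $\Lambda_s$. On $E_s\cap\Lambda_s^\perp$ the function $\varphi_s$ vanishes only at $0$, so on this cone $f_s(x)\ge A^{-1}\|x\|-A\|c\|$. Consequently $f_s$ has a minimizer $x_s$ on $E_s$ with $\|x_s\|\le A\|c\|$. Since $f_s\le f$ and $E_s\supseteq E$, we have $f_s(x_s)\le f^*$.

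Now go backwards. Given $x_j\in E_j$, put
$$r_j:=\max\{1,\|x_j\|\},\qquad T:=A'\varepsilon(r_j/\varepsilon)^{\mu_j},\qquad x_{j-1}:=x_j+T\xi^j,$$
with a large constant $A'$. Then $T\ge A'r_j$, so $x_{j-1}\in E_{j-1}$ by (3). Apply Lemma 4 with $h=Cx_j+c$, and use $\varphi_{j-1}(\xi^j)=0$ and $\mu_j(\kappa-1)=\kappa$. This gives
$$f_{j-1}(x_{j-1})\le f_j(x_j)+\varepsilon,\qquad r_{j-1}/\varepsilon\le A(r_j/\varepsilon)^{\mu_j}.$$
Thus $f(x_0)\le f^*+s\varepsilon$ and $\|x_0\|\le A\varepsilon^{1-\mu_1\cdots\mu_s}$. Rescaling $\varepsilon$ finishes the proof. □

A node counted in $\mu_j$ is live at step $j$, but it need not be live at step $s$. A normal sequence, in contrast, needs a single dual point that is nonzero on all the nodes it counts. The next two lemmas close this gap.

Let $Q$ be a polytope and $S$ a set of coordinates. A point $t\in Q$ is *efficient on $S$* if no $t'\in Q$ satisfies $t'_S\ge t_S$ and $t'_S\ne t_S$. This holds iff $t$ maximizes over $Q$ a linear form whose coefficients are positive on $S$ and zero elsewhere [5].

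**Lemma 6** *Let $Q\subset\mathbb R^k_+$ be a polytope and $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_s$. Let $a^j$ vanish outside $S_j$ and be positive on $S_j\setminus S_{j-1}$. Put $Q^0=Q$, and let $Q^j$ be the face of $Q^{j-1}$ maximizing $a^j$. Let*
$$I:=\bigcup_j\{i\in S_j\setminus S_{j-1} : t_i>0\text{ for some }t\in Q^j\}.$$
*Then some $t\in Q$ is positive on $I$ and efficient on every $S_j$.*

**Proof:** Whether a point of $Q$ lies in $Q^j$ depends only on its coordinates in $S_j$. We first show by induction that each $t\in Q^j$ is efficient on $S_j$. Let $t'\in Q$ and $t'\ge t$ on $S_j$. Then $t'=t$ on $S_{j-1}$, so $t'\in Q^{j-1}$. Maximality of $t^\top a^j$ now forces $t'=t$ on $S_j$.

Let $W$ be the set of points of $Q$ that are efficient on all of $S_1,\dots,S_s$. We show, for $j=s,\dots,0$, that some $t\in W\cap Q^j$ is positive on $I\setminus S_j$. For $j=s$, any point of $Q^s$ will do.

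Let $t$ be such a point for some $j\ge1$. By averaging, choose $t'\in Q^j$ positive on $I\cap(S_j\setminus S_{j-1})$. Put $t(\eta):=(1-\eta)t+\eta t'$ for $0<\eta<1$. These points lie in $Q^j$, so they are efficient on $S_1,\dots,S_j$, and they tend to $t$ as $\eta\downarrow0$.

We modify them successively for $l=j+1,\dots,s$. Choose an efficient point $w(\eta)\ge t(\eta)_{S_l}$ of the projection of $Q$ onto the coordinates $S_l$. It has two properties.

- It agrees with $t(\eta)$ on $S_{l-1}$, because $t(\eta)$ is efficient there.
- It tends to $t_{S_l}$, because each cluster point dominates $t_{S_l}$ and $t$ is efficient on $S_l$.

By Hoffman's bound [4], some point of $Q$ projects onto $w(\eta)$ and lies within $A\|w(\eta)-t_{S_l}\|$ of $t$. Take it as the new $t(\eta)$.

At the end $t(\eta)\in W$, its coordinates in $S_j$ are unchanged, and $t(\eta)\to t$. For small $\eta$ it is therefore a point of $Q^j\subseteq Q^{j-1}$ that is positive on $I\setminus S_{j-1}$. □

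**Lemma 7** *Every sequence $z^1,\dots,z^s$ satisfies $\mu_1\cdots\mu_s\le N(\gamma)$.*

**Proof:** From the leaves upwards we construct, for each node $v$, vectors $\bar u_v$ and $\bar z_v^1,\dots,\bar z_v^s$ on its block, such that $\gamma_v^\circ(\bar u_v)\le1$ and
$$\bar z_v^j=0\quad(j<\tau(v)),\qquad \bar u_v^\top\bar z_v^j=\gamma_v(\bar z_v^j)=1\quad(j\ge\tau(v)). \tag{4}$$
If $\tau(v)=\infty$, all these vectors are zero. At any other leaf, use the normalized vector $z_v^{\tau(v)}$ for all $j\ge\tau(v)$, and a subgradient of $\gamma_v$ at that vector.

At any other inner node put $S_j:=\{i:\tau(i)\le j\}$. We choose $t\in Q_v$ and, for $j\ge\tau(v)$, vectors $y^j\ge0$ vanishing outside $S_j$ with $t^\top y^j=g_v(y^j)=1$.

- At an $l_p$ node, $t$ is the point of $Q_v^{\tau(v)}$, and every $y^j$ is the normalized vector $a^{\tau(v)}$.
- At a polyhedral node, $t$ is given by Lemma 6, and $y^j$ is a linear form with support exactly $S_j$ that $t$ maximizes.

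Then $\bar u_v:=(t_i\bar u_i)_i$ and $\bar z_v^j:=(y_i^j\bar z_i^j)_i$ have the required properties. At the root we obtain a normal sequence.

Let $v$ be curved and $j$-live, with $\tau(v)=j$. Consider an edge from $v'$ to $i$ on the path to $v$. We have $\tau(i)\le j$, and the $i$th coordinate is positive somewhere on $Q_{v'}^j\subseteq Q_{v'}^{\tau(i)}$. In both cases above, the choices made at $v'$ therefore satisfy $t_i>0$ and $y_i^j>0$.

It follows that the new dual point is nonzero on the block of $v$, and that the new sequence first becomes nonzero on this block at step $j$. If $v$ is an $l_p$ node, the children that are nonzero at that step are the same as before. So $o(v)$ is unchanged, and $\nu_j\ge\mu_j$. □

Lemmas 5 and 7 prove Theorem 3(1).

## 5 Instances with Large Nearly Optimal Solutions

We now prove Theorem 3(2). Take a normal sequence $u,z^1,\dots,z^s$ with product $N$. Steps of weight $1$ can be deleted without changing the other weights, so we assume $\nu_j>1$ for all $j$. Choose curved nodes $v_j$ with $\tau(v_j)=j$, $u_{v_j}\ne0$ and $o(v_j)=\nu_j$. Put
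$$\Delta(h):=\gamma(h)-u^\top h.$$
This function is sublinear and nonnegative, and it vanishes at every $z^j$.

**Lemma 8** *There are linear forms $\ell_j$ and vectors $w^j$, $j=1,\dots,s$, with the following properties.*

1. *$|\ell_j(h)|^{\kappa}\le A\,\Delta(h)\,\|h_{v_j}\|^{\kappa-1}$ for all $h$, where $\kappa=\nu_j/(\nu_j-1)$.*
2. *$u^\top w^j=0$, and $\Delta(Tz^j+w^j)\to0$ as $T\to\infty$.*
3. *$\ell_j(w^j)=1$, and $\ell_j(w^l)=0$ for $l\ne j$. For $l<j$, the vector $w^l$ vanishes on the block of $v_j$.*

**Proof:** Write $v=v_j$ and $z=z^j$. The form $\ell_j$ will depend only on $h_v$, and $w^j$ will be supported on the block of $v$. By Property 1 and homogeneity, Part 1 follows once we show $|\ell_j(h)|^\kappa\le AG_v(h)$ for $\gamma_v(h_v)=1$.

*(a) $v$ is a round leaf.* On the unit sphere of $\gamma_v$, the function $G_v$ vanishes only at $z_v/\gamma_v(z_v)$, and it grows quadratically there. Take any nonzero form $\ell_j$ with $\ell_j(z_v)=0$. It is independent of $u_v$, so we can choose $w^j$ with $u^\top w^j=0$ and $\ell_j(w^j)=1$.

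For an $l_p$ node put $y_i=\gamma_i(h_i)$ and $\bar t_i=t_i/t_v$, so that $\|y\|_p=\|\bar t\|_q=1$. Then (1) reads
$$G_v(h)=t_v\sum_i\Big(\frac{y_i^p}{p}+\frac{\bar t_i^{\,q}}{q}-\bar t_iy_i\Big)+\sum_iG_i(h), \tag{5}$$
and every term is nonnegative by Young's inequality. At least one of the next two cases applies.

*(b) $\nu_j=q$ and some child $i$ has $z_i=0$.* Then $u_i=0$ by (2), and (5) gives $y_i^p\le AG_v(h)$. Take any nonzero form $\ell_j$ on the block of $i$, and any $w^j$ supported there with $\ell_j(w^j)=1$.

*(c) $\nu_j=2$ and two children $i,i'$ have nonzero blocks of $z$.* For $l=i,i'$ we have $t_l>0$ by (2). As a function of $y_l\in[0,1]$, the $l$th bracket in (5) vanishes only at $b_l:=\bar t_l^{\,q-1}$, where its second derivative is positive. So $|y_l-b_l|\le A\sqrt{G_v(h)}$. Also
$$|y_l-u_l^\top h_l/t_l|=G_l(h)/t_l\le A\sqrt{G_v(h)},$$
because $G_v$ is bounded on the unit sphere. By (2), $u_l^\top z_l=t_lb_l\gamma_v(z_v)$. Hence
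$$\ell_j(h):=\frac{u_i^\top h_i}{u_i^\top z_i}-\frac{u_{i'}^\top h_{i'}}{u_{i'}^\top z_{i'}}$$
is $O(\sqrt{G_v(h)})$. Let $w^j$ have the blocks $\alpha z_i$ and $-\beta z_{i'}$ and be zero elsewhere, where $\alpha+\beta=1$ and $\alpha u_i^\top z_i=\beta u_{i'}^\top z_{i'}$.

In all three cases $\ell_j(w^j)=1$ and $u^\top w^j=0$. The derivative of $\gamma_v$ at $z_v$ in the direction $w^j$ is $u^\top w^j/t_v=0$. By the chain rule, the derivative of $\gamma$ at $z$ in this direction is also zero. This proves Part 2.

Part 3 is clear when the blocks of $v_j$ and $v_l$ are disjoint. Suppose $v_j$ lies below $v_l$, so that $j>l$. Then $w^l$ vanishes on the block of $v_j$. If $v_l$ is in case (b), this is because $w^l$ is supported on a child where $u=0$. In case (c), it is because $z^l$ vanishes on the block of $v_j$.

Suppose instead that $v_j$ lies above $v_l$, so that $j<l$. If $v_j$ is in case (b), then $\ell_j$ depends only on a child where $u=0$, and that child cannot contain $v_l$. In case (c), $\ell_j(w^l)$ is a multiple of $u^\top w^l=0$. □

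For $x\in\mathbb R^s$ put $x_{s+1}:=1$ and
$$h(x):=\sum_{j=1}^s\big(x_jz^j+x_{j+1}w^j\big)=:Cx+c,\qquad d:=-C^\top u.$$
Since $u^\top c=u^\top w^s=0$, the objective of (P) is $f(x)=\Delta(h(x))\ge0$. By subadditivity,
$$f(x)\le\sum_j\Delta(x_jz^j+x_{j+1}w^j).$$
Choose $x_s,x_{s-1},\dots,x_1$ large, in this order. Part 2 shows that the right side can be made arbitrarily small, so $f^*=0$.

Now let $f(x)\le\varepsilon$, and put $X_j:=\max_{l\ge j}|x_l|$. Part 1 implies $\ell_j(z^l)=0$ for all $l$, so Part 3 gives $\ell_j(h(x))=x_{j+1}$. For $l<j$, both $z^l$ and $w^l$ vanish on the block of $v_j$. Hence $\|h(x)_{v_j}\|\le AX_j$, and Part 1 yields
$$(|x_{j+1}|/\varepsilon)^{\nu_j}\le AX_j/\varepsilon. \tag{6}$$

We have $X_{s+1}=|x_{s+1}|=1$. Suppose $X_{j+1}=|x_{j+1}|$. As $X_{j+1}\ge1$ and $\nu_j>1$, inequality (6) forces $X_j>X_{j+1}$ once $\varepsilon$ is below a constant, and then $X_j=|x_j|$. So the inequalities (6) can be chained. They give $|x_1|/\varepsilon\ge A^{-1}\varepsilon^{-N}$, which completes the proof of Theorem 3. □

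## 6 Computing the Order

The order of a composite gauge is not determined by the orders of its parts, but one more number suffices for $l_p$ aggregation. Let $N'(\gamma)$ be the largest value of $\nu_2\cdots\nu_s$ over normal sequences with $z^1\ne0$, and let $r(\gamma):=N(\gamma)/N'(\gamma)$. The pair $(N,N')$ is $(1,1)$ for a polyhedral leaf and $(2,1)$ for a round leaf.

**Theorem 9** *Let $\gamma=\|(\gamma_1,\dots,\gamma_k)\|_p$, where $k\ge2$ and the $\gamma_i$ are nested gauges on disjoint blocks, with invariants $N_i,N_i',r_i$. Then*
$$\begin{array}{lll}p=1:&N=\prod_iN_i,&r=\min_ir_i;\\[2pt]1<p<\infty:&N'=\prod_iN_i',&r=\max\{2,\ r_1,\dots,r_k,\ q/\min_iN_i'\};\\[2pt]p=\infty:&N'=\prod_iN_i',&r=\max_ir_i.\end{array}$$

**Proof:** Zero vectors can be deleted from a normal sequence, so we assume that all $z^j$ are nonzero. Call a child $i$ *active* if $u_i\ne0$. By (1), an active child inherits the normal sequence $u_i/t_i,z_i^1,\dots,z_i^s$, with weights $\nu_{ij}$. The weight $\nu_j$ is the largest of these, except that a curved root also contributes its own value $o$ to $\nu_1$.

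Let $p=1$. Then $\prod_j\nu_j\le\prod_iN_i$. Some child $i$ has $z_i^1\ne0$, and this child is active. Therefore $\nu_2\cdots\nu_s\le N_i'\prod_{l\ne i}N_l$. Both bounds are attained by running optimal sequences of the children one after another, padded with zero blocks.

Let $p>1$. By (1), every active child has $z_i^1\ne0$. Hence $\nu_2\cdots\nu_s$ is at most the product of the $N_i'$ over the active children. Put $\Pi=\prod_iN_i'$. There are three possibilities.

- If $\nu_1=\nu_{i1}$ for an active child $i$, the whole product is at most $r_i\Pi$.
- If $\nu_1$ comes from a curved root and is at most $2$, the product is at most $2\Pi$.
- Otherwise $\nu_1=q$ and some child is inactive, so the product is at most $q\Pi/\min_iN_i'$.

To attain these bounds, make all children active, or, for the last bound, all but one with least $N_i'$. Give the active children equal values $t_i$. For each of them choose a sequence that is optimal for $N_i'$, or for $N_i$ if it is the distinguished child of the first bound. Scale all its vectors to $\gamma_i=1$. Start all these sequences at step 1. Then advance one child at a time, while the others repeat their first vector. The result is a normal sequence with the required weights. □

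**Theorem 10** *Let $\gamma=g(\gamma_1,\dots,\gamma_k)$ with round $\gamma_i$ and a polyhedral monotone gauge $g$, and let $Q$ be the polytope of $g$. Then $N(\gamma)=2^\sigma$. Here $\sigma$ is the greatest length of a chain $\emptyset\ne S_1\subsetneq\dots\subsetneq S_\sigma$ for which some $t\in Q$ is positive on $S_\sigma$ and efficient on every $S_j$.*

**Proof:** Given a normal sequence, put $t=(\gamma_i^\circ(u_i))_i\in Q$ and $y^j=(\gamma_i(z_i^j))_i$. By (1), $t$ maximizes every $y^j$ over $Q$. So $t$ is efficient on the support of $y^1+\dots+y^j$. Since $Q\subset\mathbb R^k_+$, it is also efficient on the subset $S_j$ of that support on which $t$ is positive. The weight $\nu_j$ is $2$ if $S_j\ne S_{j-1}$, and $1$ otherwise.

Conversely, given a chain and $t$, choose $y^j\ge0$ with support $S_j$ that $t$ maximizes. Fix vectors $\zeta_i$ with $\gamma_i(\zeta_i)=1$. Then $u_i=t_i\nabla\gamma_i(\zeta_i)$ and $z_i^j=y_i^j\zeta_i$ define a normal sequence whose $\sigma$ weights all equal $2$. □

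### 6.1 Particular Cases

**Example 1** An $l_p$ norm on $\mathbb R^m$, with $m\ge2$ and $1<p<\infty$, has order $\max\{2,q\}$. A sum of $k$ such norms has order $\max\{2,q\}^k$. Their maximum and their least-squares aggregate both have order $\max\{2,q\}$, for every $k$. □

**Example 2** The gauges $\|z\|$ and $|\omega|+\|z\|$, with $z\in\mathbb R^2$, both have order $2$. The maximum of $k$ copies has order $2$ for the first and $2^k$ for the second. □

**Example 3** Aggregate round goals by the ordered median $g(y)=\sum_i\lambda_iy_{(i)}$. Here $y_{(1)}\ge\dots\ge y_{(k)}$, and $\lambda_1\ge\dots\ge\lambda_k\ge0$ with $\lambda_1>0$. The set $Q$ is the polymatroid
$$\Big\{t\ge0:\ \sum_{i\in S}t_i\le\lambda_1+\dots+\lambda_{|S|}\text{ for all }S\Big\},$$
and $t$ is efficient on $S$ iff equality holds for $S$ [3]. Along a chain as in Theorem 10 these sums increase strictly. So $\sigma$ is at most the number of positive weights, and $t=\lambda$ with $S_j=\{1,\dots,j\}$ attains that number. Thus
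$$N=2^{\#\{i\,:\,\lambda_i>0\}}.$$
In particular, the sum of the $r$ largest deviations has order $2^r$, however many goals there are. □

**Example 4** Consider the multifacility model of [2, Section 1.2] with $k$ free facilities, round gauges on the edges, a polyhedral monotone aggregator and a linear term. If $E$ is polyhedral and $f^*$ is finite, then
$$R(\varepsilon)=O(\varepsilon^{1-2^k}),$$
whatever the dimension and the number of edges. To see this, take the directions $\xi^j$ of Lemma 5, and merge the fixed facilities into one node at which they all vanish. Partition the $k+1$ nodes according to the values of $(\xi^1,\dots,\xi^j)$. Each step with $\mu_j=2$ refines this partition strictly, so there are at most $k$ such steps.

The rate is attained in the Euclidean plane. Let $e_j=(1,0)^\top$ for odd $j$ and $e_j=(0,1)^\top$ for even $j$. Place fixed facilities at $0$ and at $x_{k+1}:=e_{k+1}$, and minimize
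$$f(x)=\sum_{j=1}^k\Big(\|x_j\|+\|x_j-x_{j+1}\|-e_j^\top(2x_j-x_{j+1})\Big).$$
With $\psi_j(y):=\|y\|-e_j^\top y\ge0$ we have $f=\sum_j\big(\psi_j(x_j)+\psi_j(x_j-x_{j+1})\big)$. The points $x_j=T_je_j$ with $T_1\gg\dots\gg T_k\gg1$ show that $f^*=0$.

Let $f(x)\le\varepsilon\le1/16$. Put $a_j=e_j^\top x_j/\varepsilon$ and $b_j=e_{j+1}^\top x_j/\varepsilon$, so that $a_{k+1}=1/\varepsilon$ and $b_{k+1}=0$. The identity $(e_{j+1}^\top y)^2=\psi_j(y)\big(\psi_j(y)+2e_j^\top y\big)$ gives
$$b_j^2\le1+2a_j,\qquad(b_j-a_{j+1})^2\le1+2a_j-2b_{j+1}.$$
If $a_{j+1}\ge16$, then $|b_{j+1}|\le1+a_{j+1}$. It follows that $a_{j+1}^2\le8+8a_j+4a_{j+1}$, and hence $a_j/16\ge(a_{j+1}/16)^2$. By induction,
$$e_1^\top x_1\ge(16\varepsilon)^{1-2^k}.$$
For $\varepsilon=1/32$, writing down a solution in binary thus takes at least $2^k$ digits. □

## 7 Related Bounds

The upper bound extends to cones such as the one in [2, Example 7]. We do not claim that the following exponent is sharp.

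**Corollary 11** *Let $\gamma,\gamma_1,\dots,\gamma_l$ be nested gauges and $E_0$ a polyhedral cone. Let*
$$E=\{x\in E_0:\gamma_i(H_ix)\le b_i^\top x,\ i=1,\dots,l\},$$
*and suppose some $e\in E_0$ satisfies these $l$ inequalities strictly. If $f^*>-\infty$, then $R(\varepsilon)=O(\varepsilon^{1-N})$ with $N=N(\gamma)\prod_iN(\gamma_i)$.*

**Proof:** As in Lemma 5, we may assume $K=E$. The function
$$\delta(x):=\sum_i\big(\max\{\gamma_i(H_ix),|b_i^\top x|\}-b_i^\top x\big)$$
vanishes on $E$ and bounds every constraint violation. For a suitable $\lambda$ we have $x+\lambda\delta(x)e\in E$ whenever $x\in E_0$. This correction raises $f$ by at most $L\delta(x)$, with $L$ independent of $c$. It therefore suffices to minimize $f+L\delta$ on $E_0$. This is an instance of (P) whose gauge has order $N$, by Theorem 9. □

**Corollary 12** *Let $\gamma$ be nested, of order $N$. For every affine space $L$ meeting $B^\circ$ there is $A$ such that*
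$$\operatorname{dist}(u,B^\circ\cap L)\le A\operatorname{dist}(u,L)^{1/N}\qquad\text{for all }u\in B^\circ.$$
*If $N>1$, there is an $L$ for which no larger exponent is valid.*

**Proof:** Write $L=\{u:C^\top u+d=0\}$ and take $K=\mathbb R^n$. The quantity $\delta:=\|C^\top u+d\|$ is comparable to $\operatorname{dist}(u,L)$. By [2, Example 2], the value $f^*=f^*(c)$ is the support function of $B^\circ\cap L$.

For $u\in B^\circ$ and every $x$ we have $u^\top c\le f(x)+\delta\|x\|$. Theorem 3(1) then gives
$$\operatorname{dist}(u,B^\circ\cap L)=\max_{\|c\|\le1}\big(u^\top c-f^*(c)\big)\le\varepsilon+A\delta\varepsilon^{1-N}.$$
For $0<\delta\le1$ take $\varepsilon=\delta^{1/N}$. Larger $\delta$ are covered by the boundedness of $B^\circ$.

For sharpness, use the instance of Theorem 3(2). Suppose an exponent $\alpha\in(1/N,1)$ were valid. The minimax theorem [12, Corollary 37.3.2] would give
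$$\min_{\|x\|\le R}f(x)=\max_{u\in B^\circ}(u^\top c-R\delta)\le f^*+\max_{\delta\ge0}(A\delta^\alpha-R\delta)=f^*+O(R^{-\alpha/(1-\alpha)}).$$
Hence $R(\varepsilon)=O(\varepsilon^{1-1/\alpha})$, a contradiction. □

The constant in Theorem 3 depends on $C$, $d$ and $K$. Our last result identifies the gauges, nested or not, for which the deviations can be bounded independently of $C$, $d$ and $E$, given a bound for them on $M$. With $\gamma'$ the directional derivative, put
$$\omega(R):=\sup\{\gamma(Rz+h)-R-\gamma'(z;h):\ \gamma(z)=1,\ \gamma(h)\le1\}.$$

**Theorem 13** *Let $\gamma$ be any gauge and $K=M+E$ any asymptotically conical set, with $f^*>-\infty$. Let $\rho>0$ bound $\gamma(Cx+c)$ on $M$. Then, for $R>0$,*
$$\inf\{f(x_M+x_E):x_M\in M,\ x_E\in E,\ \gamma(Cx_E)\le\rho R\}\le f^*+\rho\,\omega(R).$$
*No smaller function than $\omega$ has this property. Moreover, $\omega(R)\to0$ as $R\to\infty$ iff $\gamma$ is differentiable away from $0$.*

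**Proof:** Put $y=Cx_E$ and $h=Cx_M+c$, and suppose $\theta:=\rho R/\gamma(y)<1$. Finiteness of $f^*$ gives $\gamma(y)+d^\top x_E\ge0$, and convexity gives $\gamma(y+h)\ge\gamma(y)+\gamma'(y;h)$. Therefore
$$f(x_M+\theta x_E)-f(x_M+x_E)\le\gamma(\theta y+h)-\theta\gamma(y)-\gamma'(y;h)\le\rho\,\omega(R).$$
The instances $f(x)=\gamma(xz+h)-x$ on $K=\mathbb R_+$ show that $\omega$ is optimal, since they are nonincreasing with infimum $\gamma'(z;h)$.

If $\gamma$ is differentiable away from $0$, its gradient is continuous there, and $\omega(R)\to0$ by Dini's theorem. Conversely, suppose $\omega(R)\to0$. Then $\gamma'(z;h)$ is continuous in $z\ne0$, being a locally uniform limit of continuous functions. The identity $\gamma'(z;h)+\gamma'(z;-h)=0$ holds on a dense set of points $z$, and hence for all $z\ne0$. □

For the Euclidean norm, $\omega(R)\le1/(2R)$.

## 8 Conclusions

For every nested gauge we have determined the worst-case growth of nearly optimal solutions of (P) over feasible sets with polyhedral recession cone. The same number gives the worst-case error bound for affine sections of the dual ball. For a fixed instance, the logarithm of the radius needed by the method of [2] is at most $(N-1)\ln(1/\varepsilon)+O(1)$. The factor $N$ does not depend on the number of Euclidean goals under minimax or least-squares aggregation, and it is exponential in that number under minisum aggregation.

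The order describes the worst instance for a gauge. We have not determined the exponent of an individual instance, nor given an explicit value for the constant in Theorem 3.
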